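\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tl}{tail}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\def\TR{^{\mathsf T}}\def\eps{\varepsilon}
\def\X{\mb X}\def\Y{\mb Y}\def\W{\mb W}\def\P{\mb P}\def\Q{\mb Q}\def\R{\mb R}
\def\T{\mb T}\def\B{\mb B}\def\C{\mb C}\def\D{\mb D}\def\E{\mb E}\def\G{\mb G}
\def\H{\mb H}\def\I{\mb I}\def\J{\mb J}\def\L{\mb L}\def\S{\mb S}\def\U{\mb U}
\def\V{\mb V}\def\Z{\mb Z}
\def\w{\mb w}\def\vp{\mb p}\def\q{\mb q}\def\vr{\mb r}\def\vt{\mb t}\def\vb{\mb b}
\def\vc{\mb c}\def\e{\mb e}\def\f{\mb f}\def\g{\mb g}\def\h{\mb h}\def\n{\mb n}
\def\s{\mb s}\def\vv{\mb v}\def\x{\mb x}\def\y{\mb y}\def\z{\mb z}\def\zeros{\mb 0}
\def\om{\boldsymbol\omega}\def\ph{\boldsymbol\phi}\def\be{\boldsymbol\beta}
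\def\el{\boldsymbol\ell}\def\Om{\mb\Omega}\def\Ph{\mb\Phi}\def\Th{\mb\Theta}
\def\Ps{\mb\Psi}\def\De{\mb\Delta}\def\PI{\mb\Pi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Provably Stable PLS for Any Number of Responses\\ at the Cost of Improved Kernel PLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NIPALS is the customary reference for accuracy in Partial Least Squares (PLS), and Improved Kernel PLS (IKPLS) is the customary choice for speed. I prove that neither is numerically stable in the mixed forward-backward sense. For NIPALS, this disproves a conjecture of Bj\"orck (2014). I then give an algorithm that is stable for any number of responses. Every computed column of $\W$, $\P$, $\Q$, $\R$, and $\T$, and every computed matrix of regression coefficients, agrees to working precision with the exact PLS model of a single dataset that agrees with the input to working precision. The constants are polynomial in the dimensions, and nothing is assumed about rank, conditioning, or gaps between singular values. The algorithm uses no extended precision. For $M$ responses and $A$ components, it needs the same $M+2A$ matrix-vector products with the predictor matrix as IKPLS algorithm~1, and it attains the same asymptotic operation count.

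\medskip
\noindent\textit{Keywords:} partial least squares, numerical stability, algorithm design, chemometrics
\end{abstract}

\section{Introduction}\label{sec:intro}

Partial Least Squares (PLS) regression can be computed by many algorithms that coincide in exact arithmetic, so the choice between them is one of speed and stability. NIPALS \citep{wold1984} is regarded as stable but slow. The two Improved Kernel PLS (IKPLS) algorithms of \citet{dayal1997} are fast, and \citet{engstrom2026} recently accelerated their computation of the $\X$ rotations and the $\Y$ loadings. The evidence for the stability of these algorithms is experimental \citep{andersson2009,bjorck2017}. The standard guarantee to ask for is \emph{mixed forward-backward stability} \citep[Section~1.5]{higham2002}: the computed model should be nearly the exact model of nearly the given data.

With one response (PLS1), PLS is equivalent to Golub--Kahan bidiagonalization \citep{wold1984}. Guarantees of this kind are available for bidiagonalization by Householder transformations \citep[see][]{bjorck2014} or with reorthogonalization \citep{barlow2013,li2022}. \citet{bjorck2014} conjectured, with supporting experiments, that NIPALS is mixed forward-backward stable too. With several responses (PLS2), I know of no algorithm for which such a guarantee has been proved. There, each weight vector is a dominant singular vector of a matrix that depends on all earlier weight vectors. That matrix can be far smaller than the rounding errors in the data, and its leading singular values can be arbitrarily close. One small perturbation of the data must nevertheless account for all the computed weights at once.

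In this article, I settle both questions. First, the conjecture is false (Theorem~\ref{thm:nipals}). With unit roundoff $u$, there is a $3\times3$ problem on which the NIPALS coefficients are off by at least $30\%$ from the exact coefficients of every dataset within relative distance of order $\sqrt u$. IKPLS fails as well (Proposition~\ref{prop:ikpls}). Second, and mainly, stability can be had at the cost of IKPLS. Algorithm~\ref{alg:stable} computes a full PLS model stably, for every input and any number of responses and components (Theorems~\ref{thm:main} and~\ref{thm:rb}). The proof constructs the perturbed dataset backwards, from the last component to the first, so that errors add up instead of being amplified.

Section~\ref{sec:nomenclature} fixes the notation and the model of arithmetic. Section~\ref{sec:instability} contains the counterexamples. Section~\ref{sec:stable} presents the computation of $\W$, $\P$, $\Q$, and $\T$, and Section~\ref{sec:rb} that of $\R$ and the regression coefficients, each followed by proofs of correctness and runtime. Section~\ref{sec:conclusion} concludes.

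\section{Nomenclature}\label{sec:nomenclature}

The notation extends that of \citet{dayal1997} and \citet{engstrom2026}. Any preprocessing is assumed to have been applied already.

\medskip
\begin{tabular}{@{}ll@{}}
$\X$, $\Y$ & predictors ($N\times K$) and responses ($N\times M$).\\
$\W$, $\P$, $\R$ & $\X$ weights, loadings, and rotations ($K\times A$), with columns $\w_a$, $\vp_a$, $\vr_a$.\\
$\Q$, $\T$ & $\Y$ loadings ($M\times A$) and scores ($N\times A$), with columns $\q_a$, $\vt_a$.\\
$\B_a$ & regression coefficients with $a$ components ($K\times M$).\\
$A$ & number of components, $A\le\min(N,K)$.\\
$\norm{\cdot}$, $|\cdot|$ & Euclidean or spectral norm, and entrywise absolute value.\\
$\e_k$, $\tl(\S)$ & the $k$th coordinate vector, and the matrix $\S$ without its first column.
\end{tabular}
\medskip

\paragraph{The exact model.} Let $\X_1=\X$ and $\Y_1=\Y$. As long as $\C_a=\X_a\TR\Y_a$ is nonzero, $\w_a$ is a unit dominant left singular vector of $\C_a$, and
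\begin{equation}\label{eq:pls}
\begin{gathered}
\vt_a=\X_a\w_a,\qquad \vp_a=\X_a\TR\vt_a/\norm{\vt_a}^2,\qquad \q_a=\Y_a\TR\vt_a/\norm{\vt_a}^2,\\
\X_{a+1}=\X_a-\vt_a\vp_a\TR,\qquad \Y_{a+1}=\Y_a-\vt_a\q_a\TR.
\end{gathered}
\end{equation}
The matrix $\C_a$ is the $(\X\TR\Y)_a$ of IKPLS. Since $\X_j\w_k=\zeros$ for $k<j$, the weights are orthonormal and $\P\TR\W$ is unit upper triangular. Set $\R=\W(\P\TR\W)^{-1}$ and $\B_a=\sum_{j\le a}\vr_j\q_j\TR$. If extraction halts early, $\B_a$ keeps its last value. I also write
\[
\z_a=\C_a\TR\w_a,\quad \sigma_a=\norm{\z_a},\quad \vv_a=\z_a/\sigma_a,\quad \mu_a=\min_{i\le a}\sigma_i,\quad \f_a=\vp_a-\w_a,\quad \C_a'=\C_a-\w_a\z_a\TR.
\]
Then $\C_a'\vv_a=\zeros$, the norm $\norm{\C_a'}$ is the second singular value of $\C_a$, and \eqref{eq:pls} gives
\begin{equation}\label{eq:identities}
\q_a=\z_a/\norm{\vt_a}^2,\qquad \C_{a+1}=\C_a-\vp_a\z_a\TR=\C_a'-\f_a\z_a\TR.
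\end{equation}
The first identity is the one exploited by \citet{engstrom2026}.

\paragraph{Arithmetic.} Arithmetic is binary and rounds to nearest, with unit roundoff $u$ and, as usual, without overflow or underflow. A hat marks a computed quantity where the distinction is needed.

\begin{definition}\label{def:stable}
A PLS algorithm is \emph{mixed forward-backward stable}, or briefly \emph{stable}, if there is a polynomial $c=c(N,K,M)$ with the following property. Whenever $cu\le1$, for every floating-point input there is a real dataset $(\tilde\X,\tilde\Y)$, with exact coefficients $\tilde\B_A$, such that
\begin{equation}\label{eq:nearby}
\norm{\tilde\X-\X}\le cu\norm{\X},\qquad \norm{\tilde\Y-\Y}\le cu\norm{\Y},
\end{equation}
and $\norm{\hat\B_A-\tilde\B_A}\le cu\norm{\tilde\B_A}$.
\end{definition}

The symbol $\eps$ stands for $u$ times a polynomial in $N,K,M$ that may change between occurrences, and $O(\eps\alpha)$ for a quantity of norm at most $\eps\alpha$. Choosing $c$ large enough makes each $\eps$ smaller than any required inverse polynomial. I use three standard facts \citep{higham2002,golub2013}.
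\begin{enumerate}
\item[(F1)] A computed product $\S\x$ equals $\S^*\x$ for some $\S^*$ with $|\S^*-\S|\le\eps|\S|$.
\item[(F2)] The \emph{reflector} of a stored vector $\x\ne\zeros$ is $\H=\I-2\be\be\TR$, where $\be$ is the unit vector along $\x+\sign(x_1)\norm{\x}\e_1$ and $\sign(0)=1$. It satisfies $\H\x=\pm\norm{\x}\e_1$. The entries of $\be$ are computed with relative error $\eps$, so the error in a computed $\H\y$ is entrywise at most $\eps(|\y|+\norm{\y}|\be|)$. The reflector of $\zeros$ is $\I$.
\item[(F3)] Householder QR factorization and the singular value decomposition (SVD) are backward stable. The computed orthogonal factors are within $\eps$ of exactly orthogonal ones, with which the factorization is exact for a matrix within relative distance $\eps$ of the input.
\end{enumerate}

\section{Instability of NIPALS and IKPLS}\label{sec:instability}

In this section, $M=1$, $u=2^{-p}$ with $p$ odd and sufficiently large, and $\eta=\sqrt{u/2}$, which is a power of two. Double precision corresponds to $\eta=2^{-27}$. Call $(\tilde\X,\tilde\y)$ a \emph{neighbor} of $(\X,\y)$ if $\norm{\tilde\X-\X}\le\eta\norm{\X}/100$ and $\norm{\tilde\y-\y}\le\eta\norm{\y}/100$. Neighbors may thus be much farther away than \eqref{eq:nearby} allows. I use the fact that the exact two-component coefficient vector minimizes $\norm{\y-\X\vb}$ over the span of $\X\TR\y$ and $\X\TR\X\X\TR\y$ \citep{helland1988}.

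The conjecture of \citet{bjorck2014} concerns NIPALS with deflation of both $\X$ and $\y$. It computes $\w_a$ by normalizing $\X_a\TR\y_a$ and $\vt_a$ by normalizing $\X_a\w_a$, followed by $\vp_a=\X_a\TR\vt_a$, $q_a=\y_a\TR\vt_a$, and the two deflations in \eqref{eq:pls}. It returns $\W(\P\TR\W)^{-1}(q_1,\dots,q_A)\TR$. The scores have unit length in the next proof only.

\begin{theorem}[Instability, NIPALS]\label{thm:nipals}
Let
\[
\X=\begin{bmatrix}5&0&0\\0&3&4\eta\\0&-4&3\eta\end{bmatrix},\qquad
\y=\begin{bmatrix}50\eta\\20\\15\end{bmatrix},\qquad A=2.
\]
The coefficient vector $\hat\vb$ computed by NIPALS satisfies $\norm{\hat\vb-\tilde\vb}\ge0.3\norm{\tilde\vb}$ for the exact coefficient vector $\tilde\vb$ of every neighbor of $(\X,\y)$. Hence NIPALS is not stable.

\begin{proof}
Here $\X\TR\X=25\diag(1,1,\eta^2)$. Let $\vb=\X^{-1}\y=(10\eta,0,5/\eta)\TR$.

\textbf{a)} \textit{Every neighbor has $\norm{\tilde\vb-\vb}\le0.06\norm{\vb}$.}
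Let $5\alpha_1\ge5\alpha_2\ge5\alpha_3$ be the singular values of $\tilde\X$. Then $|\alpha_i-1|\le\eta/100$ for $i=1,2$, and $\alpha_3\ge0.99\eta$. Since $\X\TR\y=125\eta(2,0,1)\TR$, we have $\norm{\tilde\X\TR\tilde\y}\le283\eta$. The projection of $\tilde\y$ on the first two left singular vectors therefore has norm at most $57\eta$. The polynomial $\pi(\lambda)=(1-\lambda/25)(1-\lambda/(25\alpha_3^2))$ has $\pi(0)=1$, $\pi(25\alpha_3^2)=0$, and $|\pi(25\alpha_i^2)|\le0.021/\eta$ for $i=1,2$. By the minimization property,
\[
\norm{\tilde\y-\tilde\X\tilde\vb}\le\norm{\pi(\tilde\X\tilde\X\TR)\tilde\y}\le1.2.
\]
Also $\norm{\tilde\y-\tilde\X\vb}\le0.25+O(\eta)$. Thus $\norm{\tilde\vb-\vb}\le(1.45+O(\eta))/(4.95\eta)\le0.06\norm{\vb}$.

\textbf{b)} \textit{The computed vector has $\norm{\hat\vb-\vb}\ge0.4\norm{\vb}$.}
All quantities in this part are the computed ones, and $\doteq$ means equality up to a relative error $O(u)$ in each entry. The product $\X\TR\y$ is computed exactly, and
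\[
\w_1\doteq\tfrac1{\sqrt5}(2,0,1)\TR,\quad \vt_1\doteq(1,0.4\eta,0.3\eta)\TR,\quad
\vp_1\doteq(5,O(\eta^3),2.5\eta^2)\TR,\quad q_1\doteq62.5\eta.
\]
Before their final rounding, the last two entries of $\y_2$ are $20-12.5u+O(u^2)$ and $15-9.375u+O(u^2)$. Floating-point numbers are spaced $32u$ apart near $20$ and $16u$ apart near $15$. These entries are therefore rounded to exactly $20$ and $15-16u$. The first entry is $\doteq-12.5\eta$, and
\[
\X_2\doteq\begin{bmatrix}O(u)&O(\eta^3)&-2.5\eta^2\\-2\eta&3&4\eta\\-1.5\eta&-4&3\eta\end{bmatrix}.
\]
The entries $3$ and $-4$ are exact, because their corrections are $O(u^2)$. The second entry of $\X_2\TR\y_2$ is the sum of a term $O(u^2)$ and the exactly representable products $60$ and $-60+64u$. In any order of summation it is $\doteq64u=128\eta^2$. The first and third entries are $\doteq-62.5\eta$ and $\doteq125\eta$. With $\gamma=2.048$ and $s=\sqrt{6.25+\gamma^2}$, this yields
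\begin{gather*}
\w_2\doteq\tfrac1{\sqrt5}(-1,\gamma\eta,2)\TR,\qquad
\vt_2\doteq\tfrac1{5s}(O(\eta),\,10+3\gamma,\,7.5-4\gamma)\TR,\\
\vp_2\doteq\tfrac1s(-6.25\eta,\,5\gamma,\,12.5\eta)\TR,\qquad q_2\doteq\frac{62.5}{s},\qquad
\P\TR\W\doteq\sqrt5\begin{bmatrix}2&-1\\O(\eta^3)&s\eta\end{bmatrix}.
\end{gather*}
Whether the subdiagonal entry is eliminated or ignored, the solution of the $2\times2$ system is $\doteq\frac{62.5}{\sqrt5s^2\eta}(\frac12,1)\TR$. The third entry of $\hat\vb$ is then $\doteq(6.25/s^2)(5/\eta)$, and $6.25/s^2=0.598\ldots$. This proves \textbf{b)}.

Together, \textbf{a)} and \textbf{b)} give $\norm{\hat\vb-\tilde\vb}\ge0.34\norm{\vb}\ge0.3\norm{\tilde\vb}$.
\end{proof}
\end{theorem}

IKPLS fails for a simpler reason, familiar from the seminormal equations \citep{bjorck1987}. Its loss of accuracy was observed by \citet{bjorck2017}.

\begin{proposition}[Instability, IKPLS]\label{prop:ikpls}
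No algorithm that reads $\Y$ only through the computed $\X\TR\Y$ is stable. This includes both IKPLS algorithms, with or without the improvements of \citet{engstrom2026}.

\begin{proof}
Let $\X=\left[\begin{smallmatrix}1&1\\0&\eta\end{smallmatrix}\right]$, $A=2$, and $\y=\X\e_i$ with $i\in\{1,2\}$. For both values of $i$, the computed $\X\TR\y$ is $(1,1)\TR$, so the output is the same. For one of them, its distance from $\e_i$ is at least $0.7$. However, $\norm{\X}\le1.5$ and $\norm{\X^{-1}}\le1.5/\eta$, so every neighbor has exact coefficients $\tilde\X^{-1}\tilde\y$ within $0.04$ of $\e_i$.
\end{proof}
\end{proposition}

\section{Stable computation of $\W$, $\P$, $\Q$, and $\T$}\label{sec:stable}

The two failures have opposite causes. NIPALS keeps $\X_a$ and $\Y_a$ accurate, but their rounding errors can be large relative to $\C_a$. IKPLS updates $\C_a$ directly but discards $\Y_a$. The algorithm of this section keeps all three matrices accurate. It maintains an SVD $\Y_a=\U\D\G\TR$ and the small matrix $\L=\U\TR\X_a\V$, where $\V$ is an orthonormal basis for the complement of the previous weights. Then $\C_a=\V(\D\L)\TR\G\TR$.

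Algorithm~\ref{alg:downdate} updates the SVD when a unit vector $\g$ is projected out. It solves the secular equation of \citet{golub1973} and, following \citet{gu1994,gu1995}, replaces $\g$ by a vector $\tilde\g$ for which the computed roots are exact.

\begin{algorithm}[ht]
\caption{SVD of $(\I-\g\g\TR)\D$}\label{alg:downdate}
\begin{algorithmic}[1]
\Require $\D=\diag(d_1,\dots,d_n)$ with $d_1>\dots>d_n\ge0$, and $\g=\h/\norm{\h}$ with no zero entry.
\State For each $j<n$, find $\lambda_j\in(d_{j+1}^2,d_j^2)$ with
$\bigl|\sum_i g_i^2/(d_i^2-\lambda_j)\bigr|\le\eps\sum_i g_i^2/|d_i^2-\lambda_j|$; set $\xi_j\gets\sqrt{\lambda_j}$\label{ln:roots}
\State $\tilde g_i\gets\sign(g_i)\bigl(\prod_{j<n}(\lambda_j-d_i^2)\big/\prod_{k\ne i}(d_k^2-d_i^2)\bigr)^{1/2}$ for $i\le n$
\State $\om_j\gets$ the unit vector along $(\D^2-\lambda_j\I)^{-1}\tilde\g$, and $\ph_j\gets\D\om_j/\xi_j$, for $j<n$
\State Round the $\xi_j$, with relative changes $\eps$, to distinct numbers $d_1^+>\dots>d_{n-1}^+>0$
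\State \Return $\Om=[\om_1,\dots,\om_{n-1}]$, $\D^+=\diag(d_j^+)$, $\Ph=[\ph_1,\dots,\ph_{n-1}]$
\end{algorithmic}
\end{algorithm}

Line~\ref{ln:roots} is carried out in the usual way. The computed sign of the sum at the midpoint of the interval selects one half, with endpoint $d_k^2$. Write $\lambda=d_k^2\pm\zeta$ with $\zeta>0$ a floating-point number. Each difference $d_i^2-\lambda=(d_i-d_k)(d_i+d_k)\mp\zeta$ is then computed with relative error $\eps$. The $k$th term dominates the sum when $\zeta$ is $g_k^2/8$ times the smallest gap between the $d_i^2$, which brackets a sign change. Bisection over floating-point numbers locates a change of computed sign between two adjacent values of $\zeta$. The terms at these two values agree to relative error $\eps$, so either value meets the criterion.

Algorithm~\ref{alg:stable} is the PLS algorithm. The columns of $\U_\perp$ span the sample directions that have not been used yet, and each component moves one of them into $\U$. Terms involving an empty matrix are zero. For $M=1$, the method amounts to the bidiagonalization and plane rotations of \citet{paige1982}.

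\begin{algorithm}[ht]
\caption{Stable PLS}\label{alg:stable}
\begin{algorithmic}[1]
\Require $\X$ and $\Y$, scaled by powers of two to have Frobenius norms in $[1/4,1]$.
\State By Householder QR and an SVD of the triangular factor, write $\Y=\U\D\G\TR$, where $[\U,\U_\perp]$ is orthogonal and $\U$ has $m=\min(N,M)$ columns\label{ln:init}
\State Change $\D$ by $O(\eps)$ so that $d_1>\dots>d_m>0$; \ $\V\gets\I$; \ $\L\gets\U\TR\X$\label{ln:initL}
\For{$a=1,\dots,A$, stopping if $\L$ is zero or empty}
\State $\Z\gets\D\L$; \ $\sigma\gets\norm{\Z}$; \ $\nu\gets\norm{\tl(\Z)}$; \ $\s\gets$ a dominant left singular vector of $\Z$\label{ln:svd}
\State $\H\gets$ the reflector of $\Z\TR\s$; \ $\L\gets\L\H$; \ $\V\gets\V\H$; \ $\w_a\gets\V\e_1$\label{ln:weight}
\If{$\U_\perp$ is not empty}
\State $\J\gets$ the reflector of $\U_\perp\TR(\X\w_a)$; \ $\n\gets\U_\perp\J\e_1$; \ $\U_\perp\gets\tl(\U_\perp\J)$\label{ln:expand}
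\State $\U\gets[\U,\n]$; \ $\D\gets\diag(\D,0)$; \ $\G\gets[\G,\zeros]$; \ append the row $(\n\TR\X)\V$ to $\L$\label{ln:append}
\EndIf
\State $\h\gets\L\e_1$, with zero entries replaced by $u\sigma$; \ $\rho\gets\norm{\h}$; \ $\g\gets\h/\rho$; \ $\L'\gets\tl(\L)$\label{ln:score}
\State $\H'\gets$ the reflector of $(\L')\TR\g$, which it maps to $\theta\e_1$\label{ln:loading}
\State $\bar\L\gets\L'\H'-\theta\g\e_1\TR$; \ $\V^+\gets\tl(\V)\H'$\label{ln:deflate}
\State $\vt_a\gets\U\h$; \ $\z_a\gets\G\D\h$; \ $\q_a\gets\z_a/\rho^2$; \ $\vp_a\gets\w_a+(\theta/\rho)\V^+\e_1$\label{ln:output}
\State $(\Om,\D^+,\Ph)\gets$ Algorithm~\ref{alg:downdate} applied to $\D$ and $\g$
\State $\tau_1\gets\nu+|\theta|\norm{\D\g}$; \ $\tau_k\gets\nu$ for $k\ge2$
\State $L^+_{jk}\gets\om_j\TR\bar\L\e_k$ if $d_j^+\le\tau_k$, and $L^+_{jk}\gets\ph_j\TR\D\bar\L\e_k/d_j^+$ otherwise, for all $j,k$\label{ln:select}
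\State $(\U,\D,\G,\L,\V)\gets(\U\Om,\D^+,\G\Ph,\L^+,\V^+)$\label{ln:update}
\EndFor
\end{algorithmic}
\end{algorithm}

Two features matter for stability. The reflector $\H'$ confines the term $\f_a\z_a\TR$ of \eqref{eq:identities}, which may be large, to the first column of $\D\L$, where its rounding errors cannot swamp $\C_a'$. Next, the two formulas in line~\ref{ln:select} agree in exact arithmetic. The first is accurate for $\L$ and the second for $\D\L$, and the threshold picks one that is accurate for both.

\subsection{Correctness}

The first lemma describes Algorithm~\ref{alg:downdate}. Its normwise statements are of the kind proved by \citet{gu1994,gu1995}. What is needed in addition is \eqref{eq:graded}, whose right-hand side can be arbitrarily smaller than the normwise bound $\eps\norm{\D}\norm{\el}$.

\begin{lemma}[Correctness, Algorithm~\ref{alg:downdate}]\label{lem:downdate}
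Define $\xi_j$, $\tilde\g$, $\Om$, and $\Ph$ exactly from the $\lambda_j$ found in line~\ref{ln:roots}. Their entries are computed with relative error $\eps$. The matrix $[\tilde\g,\Om]$ is orthogonal, $\Ph$ has orthonormal columns, $\norm{\tilde\g-\g}\le\eps$, and
\begin{equation}\label{eq:Dsplit}
\D=\tilde\g\tilde\g\TR\D+\Om\diag(\xi_j)\Ph\TR.
\end{equation}
Moreover, for every vector $\el$ orthogonal to $\g$ and every $j<n$,
\begin{equation}\label{eq:graded}
|\ph_j\TR\D\el-\xi_j\om_j\TR\el|\le\eps\bigl(\xi_j\norm{\el}+\norm{\D\el}\bigr),\qquad
\norm{(\I-\Ph\Ph\TR)\D\el}\le\eps\norm{\D\el}.
\end{equation}

\begin{proof}
The entries are formed from relatively accurate differences by products, quotients, sums of squares, and square roots, which gives the first claim. By interlacing, $\tilde\g$ is real and has no zero entry. Partial fractions give
\[
\sum_i\frac{\tilde g_i^2}{d_i^2-\lambda}=\frac{\prod_{j<n}(\lambda_j-\lambda)}{\prod_k(d_k^2-\lambda)}.
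\]
Letting $\lambda\to\infty$ shows that $\norm{\tilde\g}=1$. Setting $\lambda=\lambda_j$ shows that $\om_j\perp\tilde\g$, and subtracting two such equations shows that $\om_j\perp\om_l$ for $j\ne l$. Define $\kappa_j>0$ by $(\D^2-\lambda_j\I)\om_j=\kappa_j\xi_j\tilde\g$. This equation shows that the $\ph_j$ are orthonormal, and \eqref{eq:Dsplit} follows from $\D\om_j=\xi_j\ph_j$.

Complete $\Ph$ to an orthogonal matrix by a vector $\ph_n$. Then $\D\ph_n$ is orthogonal to $\Om$, so $\D\ph_n=\kappa_n\tilde\g$, where the sign of $\ph_n$ is chosen to make $\kappa_n\ge0$. With $\xi_n=0$ and $\om_n=\zeros$,
\begin{equation}\label{eq:Dphi}
\D\ph_j=\xi_j\om_j+\kappa_j\tilde\g\qquad(1\le j\le n).
\end{equation}

Let $\vc$ have entries $c_i=(g_i^2-\tilde g_i^2)/\tilde g_i$. Then $|\g-\tilde\g|\le|\vc|$ because the signs agree, and $\tilde\g\TR\vc=0$. The criterion in line~\ref{ln:roots}, multiplied by $\kappa_l\xi_l$, reads $|\om_l\TR\vc|\le\eps|\om_l|\TR|\tilde\g+\vc|$. Expanding $\vc$ in the $\om_l$ gives
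\begin{equation}\label{eq:selfbound}
|\vc|\le\eps\sum_{l<n}|\om_l|\,|\om_l|\TR\bigl(|\tilde\g|+|\vc|\bigr).
\end{equation}
Thus $\norm{\vc}\le n\eps(1+\norm{\vc})$, and $\norm{\tilde\g-\g}\le\eps$.

Now apply \eqref{eq:selfbound} in a second seminorm. Let $\norm{\y}_*$ be the least $\alpha\ge0$ such that $\kappa_j|y_i|\le\alpha\max(d_i,\xi_j)$ for all $i,j\le n$. By \eqref{eq:Dphi}, $\norm{\tilde\g}_*\le2$. As $\tilde\g$ has no zero entry, $\norm{\cdot}_*$ is finite everywhere. I claim that
\begin{equation}\label{eq:star}
\bigl\lVert\,|\om_l|\,|\om_l|\TR|\y|\,\bigr\rVert_*\le3n\qquad\text{whenever }\norm{\y}_*\le1.
\end{equation}
Put $S=|\om_l|\TR|\y|$. The entries of $\om_l$ satisfy $|\omega_{kl}|\le1$ and $d_k|\omega_{kl}|\le\xi_l$. Hence $\kappa_jS\le n\max(\xi_l,\xi_j)$ for every $j$. Fix $i$ and $j$. If $\xi_l\le2d_i$, this gives $\kappa_j|\omega_{il}|S\le2n\max(d_i,\xi_j)$. If $\xi_l>2d_i$, then
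\[
|\omega_{il}|S=\frac{\xi_l|\tilde g_i|}{\xi_l^2-d_i^2}\,\kappa_lS\le\tfrac43n|\tilde g_i|,
\]
and $\norm{\tilde\g}_*\le2$ gives $\kappa_j|\omega_{il}|S\le3n\max(d_i,\xi_j)$. This proves \eqref{eq:star}.

By \eqref{eq:selfbound} and \eqref{eq:star}, $\norm{\vc}_*\le3n^2\eps(2+\norm{\vc}_*)$, so $\norm{\tilde\g-\g}_*\le\eps$. For $\el\perp\g$, \eqref{eq:Dphi} now yields
\[
|\ph_j\TR\D\el-\xi_j\om_j\TR\el|=\kappa_j|(\tilde\g-\g)\TR\el|\le\eps\sum_i\max(d_i,\xi_j)|\ell_i|.
\]
The cases $j<n$ and $j=n$ are the two inequalities in \eqref{eq:graded}.
\end{proof}
\end{lemma}

The next step is independent of any algorithm. It identifies errors that can be pushed back into the data. Call an $M\times M$ matrix \emph{conformal} if it is a positive multiple of an orthogonal matrix. Multiplying $\Y$ on the right by such a matrix does not change $\W$, $\P$, or $\T$.

\begin{definition}\label{def:run}
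Consider matrices $\X_a,\Y_a$ for $1\le a\le A+1$, with $\norm{\X_1},\norm{\Y_1}\le2$, and vectors $\w_a$, $\f_a$, $\vt_a\ne\zeros$, $\z_a\ne\zeros$ for $1\le a\le A$. Put $\C_a=\X_a\TR\Y_a$, $\vp_a=\w_a+\f_a$, $\q_a=\z_a/\norm{\vt_a}^2$, $\sigma_a=\norm{\z_a}$, and $\mu_a=\min_{i\le a}\sigma_i$. They form a \emph{$\delta$-run} if the following hold for all $a\le A$.
\begin{enumerate}
\item[(R1)] The $\w_a$ are orthonormal, the $\vt_a$ are orthogonal, $\w_a\TR\f_a=0$, $\X_{A+1}\w_a=\zeros$, and $\vt_a\TR[\X_{A+1},\Y_{A+1}]=\zeros$.
\item[(R2)] $\norm{\X_a-\vt_a\vp_a\TR-\X_{a+1}}\le\delta$ and $\norm{\Y_a-\vt_a\q_a\TR-\Y_{a+1}}\le\delta$.
\item[(R3)] There are conformal $\Th_a,\Th_a'$ within $\delta$ of $\I$, and a matrix $\C_a'$ with $\w_a\TR\C_a'=\zeros$, $\C_a'\z_a=\zeros$, and $\norm{\C_a'}\le\mu_a$, such that
\begin{equation}\label{eq:R3}
\norm{\C_a-(\w_a\z_a\TR+\C_a')\Th_a}\le\delta\mu_a,\qquad
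\norm{\C_{a+1}\Th_a'-(\C_a'-\f_a\z_a\TR)}\le\delta\mu_a.
\end{equation}
\end{enumerate}
\end{definition}

The tolerance in (R3) is relative to the \emph{smallest} covariance $\mu_a$ met so far.

\begin{lemma}[Shadowing]\label{lem:shadow}
For every $\delta$-run with $0<\delta\le1/(4A)$, there is a dataset $(\tilde\X,\tilde\Y)$ within $O(A^2\delta)$ of $(\X_1,\Y_1)$ whose first $A$ exact PLS components exist and are unique up to sign. With suitable signs, $\tilde\w_a=\w_a$, and $\tilde\vt_a,\tilde\vp_a,\tilde\q_a,\tilde\z_a$ are within relative distance $O(A\delta)$ of $\vt_a,\vp_a,\q_a,\z_a$. The implied constants are absolute. If $\C_{A+1}=\zeros$, exact extraction halts after $A$ components.

\begin{proof}
I construct pairs $(\tilde\X_a,\tilde\Y_a)$ for $a=A+1,A,\dots,1$ such that
\begin{equation}\label{eq:invariant}
\tilde\X_a\w_i=\zeros\ \text{ and }\ \vt_i\TR[\tilde\X_a,\tilde\Y_a]=\zeros\quad(i<a),\qquad
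\norm{\tilde\X_a\TR\tilde\Y_a-\C_a}\le\alpha_a\mu_a.
\end{equation}

\emph{Base step.} Take $(\X_{A+1},\Y_{A+1})$, with $\alpha_{A+1}=0$ and $\mu_{A+1}=\mu_A$.

\emph{Inductive step.} Given the pair with index $a+1$, let $\bar\C=\tilde\X_{a+1}\TR\tilde\Y_{a+1}\Th_a'$. Since $\mu_{a+1}\le\mu_a$, (R3) gives
\[
\bar\C=\C_a'-\f_a\z_a\TR+\De,\qquad \norm{\De}\le\alpha'\mu_a,\qquad \alpha'=(1+\delta)\alpha_{a+1}+\delta.
\]
Here $\w_a\TR\De=\zeros$, as $\w_a\TR$ annihilates the other three terms. Let $\PI=\I-\z_a\z_a\TR/\sigma_a^2$, and define
\begin{align*}
\tilde\f_a&=-\bar\C\z_a/\sigma_a^2, & \tilde\X_a&=\vt_a(\gamma_a\w_a+\tilde\f_a)\TR+\tilde\X_{a+1},\\
\gamma_a&=1+(\alpha'+\delta)\mu_a/\sigma_a, & \tilde\Y_a&=(\vt_a\q_a\TR+\tilde\Y_{a+1}\Th_a')\Th_a.
\end{align*}
The vector $\tilde\f_a$ is orthogonal to $\w_1,\dots,\w_a$, so the orthogonality relations in \eqref{eq:invariant} hold. Also $\norm{\tilde\f_a-\f_a}=\norm{\De\z_a}/\sigma_a^2\le\alpha'$. Multiplying out,
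\begin{equation}\label{eq:exactC}
\tilde\X_a\TR\tilde\Y_a=(\gamma_a\w_a\z_a\TR+\bar\C\PI)\Th_a=(\gamma_a\w_a\z_a\TR+\C_a'+\De\PI)\Th_a.
\end{equation}
The matrices $(\gamma_a-1)\w_a\z_a\TR$ and $\De\PI$ have orthogonal column spaces and orthogonal row spaces. The norm of their sum is therefore the larger of their norms, $(\alpha'+\delta)\mu_a$. By (R3), \eqref{eq:invariant} holds with
\[
\alpha_a=(1+\delta)(\alpha'+\delta)+\delta\le(1+\delta)^2\alpha_{a+1}+4\delta.
\]
This completes the construction and gives $\alpha_a\le8A\delta$ for all $a$.

Now run exact PLS on $(\tilde\X,\tilde\Y)=(\tilde\X_1,\tilde\Y_1)$. Let $\Ps_1=\I$ and $\Ps_{a+1}=\Th_a'\Th_a\Ps_a$. These matrices are conformal and within $O(A\delta)$ of $\I$. Suppose that component $a$ starts from $(\tilde\X_a,\tilde\Y_a\Ps_a)$, as it does for $a=1$. In \eqref{eq:exactC}, $\norm{\C_a'+\De\PI}\le(1+\alpha')\mu_a<\gamma_a\sigma_a$. So the dominant singular value is simple, and $\w_a$ is its left singular vector. By \eqref{eq:pls},
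\[
\tilde\vt_a=\gamma_a\vt_a,\qquad \tilde\vp_a=\w_a+\tilde\f_a/\gamma_a,\qquad
\tilde\z_a=\gamma_a(\Th_a\Ps_a)\TR\z_a,\qquad \tilde\q_a=\tilde\z_a/\norm{\tilde\vt_a}^2,
\]
and deflation leaves $(\tilde\X_{a+1},\tilde\Y_{a+1}\Ps_{a+1})$. This identifies all components and proves the claim on halting. The relative bounds follow from $\gamma_a-1\le\alpha_a$, $\norm{\tilde\f_a-\f_a}\le\alpha_a$, and $\norm{\vp_a}^2=1+\norm{\f_a}^2$.

Finally, by (R2), $\sum_a\vt_a\vp_a\TR+\X_{A+1}$ is within $A\delta$ of $\X_1$. Its terms have orthogonal column spaces, so each has norm at most $3$. They differ by $O(A\delta)$ each from the terms of $\tilde\X=\sum_a\tilde\vt_a\tilde\vp_a\TR+\X_{A+1}$. The same argument applies to $\tilde\Y=\sum_a\tilde\vt_a\tilde\q_a\TR+\Y_{A+1}\Ps_{A+1}$.
\end{proof}
\end{lemma}

The conformal matrices in (R3) serve to absorb the rounding errors in one large column.

\begin{lemma}\label{lem:align}
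Let $\S,\S'$ have $M$ rows and satisfy $\norm{\tl(\S)}\le2\nu$, $\norm{\tl(\S-\S')}\le\eps\nu$, and $\norm{(\S-\S')\e_1}\le\eps(\nu+\norm{\S\e_1})$. Then there is a conformal $\Th=\I+O(\eps)$ such that $\Th\S-\S'$ and $\S-\Th^{-1}\S'$ are $O(\eps\nu)$.

\begin{proof}
If $\norm{\S\e_1}\le\nu$, take $\Th=\I$. Otherwise the first columns are within relative distance $\eps$, and a scaled plane rotation $\Th=\I+O(\eps)$ maps $\S\e_1$ to $\S'\e_1$. For $M=1$, a scaling suffices. The other columns move by $O(\eps\nu)$.
\end{proof}
\end{lemma}

\begin{theorem}[Correctness, Algorithm~\ref{alg:stable}]\label{thm:main}
There is a polynomial $c=c(N,K,M)$ such that the following holds for every floating-point input whenever $cu\le1$. There is a dataset $(\tilde\X,\tilde\Y)$ satisfying \eqref{eq:nearby} such that every $\w_a$, $\vp_a$, $\q_a$, $\vt_a$, and $\z_a$ computed by Algorithm~\ref{alg:stable} has normwise relative error at most $cu$ with respect to the exact PLS model of $(\tilde\X,\tilde\Y)$. These exact components are unique up to sign, and the signs are chosen to match. If the algorithm stops early, exact extraction halts at the same component.

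\begin{proof}
Scaling by powers of two is exact. After it, $\norm{\X}$ and $\norm{\Y}$ lie in $[1/(4\sqrt N),1]$, so absolute bounds suffice for \eqref{eq:nearby}. Let $A$ be the number of components actually computed. By Lemma~\ref{lem:shadow}, it is enough to exhibit an $\eps$-run that starts within $\eps$ of $(\X,\Y)$, whose vectors are within relative distance $\eps$ of the output, and in which $\C_{A+1}=\zeros$ if the algorithm stops early.

The symbols $\L$, $\D$, and $\h$ denote stored values. The symbols $\U$, $\U_\perp$, $\V$, and $\G$ denote the matrices obtained by updating exactly with the exact factors of (F2), (F3), and Lemma~\ref{lem:downdate}. At the start of each iteration they have orthonormal columns, and $\U\TR\U_\perp=\zeros$. For $\G$, this uses that the last row of $\Ph$ is zero when $d_n=0$. There are $O(m+A)$ factors, so multiplying a vector by one of these matrices has an error of at most $\eps$ times the norm of the vector. At the start of iteration $a$, and after the last iteration for $a=A+1$, define
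\begin{equation}\label{eq:state}
\X_a=\U\L\V\TR+\U_\perp\U_\perp\TR\X\V\V\TR,\qquad \Y_a=\U\D\G\TR,\qquad\text{so that}\quad \C_a=\V(\D\L)\TR\G\TR.
\end{equation}
Then $(\X_1,\Y_1)$ is within $\eps$ of $(\X,\Y)$, and an early stop means $\C_{A+1}=\zeros$.

Parts \textbf{a)}--\textbf{d)} analyze one iteration, assuming only that $\norm{\X_a},\norm{\Y_a}\le2$, and hence $\norm{\L},\norm{\D}\le2$. The symbols $\Z,\sigma,\nu,\rho,\g,\theta,\tau_k$ denote exact functions of the stored values. They are computed with relative error $\eps$.

\textbf{a)} \textit{The weight (lines~\ref{ln:svd}--\ref{ln:weight}).}
Let $\s$ be the computed singular vector, exactly normalized. By (F3), $\Z\Z\TR\s=\sigma^2\s+O(\eps\sigma^2)$, regardless of any gap. By (F1), $\H=\I-2\be\be\TR$ is the reflector of $\x=(\Z^*)\TR\s$ for some $\Z^*$ with $|\Z^*-\Z|\le\eps|\Z|$. We have $\norm{\x}=\sigma(1+O(\eps))$ and $\norm{\tl(\Z^*)}\le(1+\eps)\nu$. Therefore
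\begin{equation}\label{eq:beta}
\norm{\tl(\be\TR)}\le\norm{\tl(\x\TR)}/\norm{\x}\le2\nu/\sigma.
\end{equation}
Call $\E$ \emph{negligible} if $\norm{\E\e_1}\le\eps\sigma$ and $\norm{\tl(\E)}\le\eps\nu$. By \eqref{eq:beta} and $\nu\le\sigma$, if $\E$ is negligible, then so is $\E\H$. In particular, $(\Z^*-\Z)\H$ is negligible. Let $\hat\L$ be the computed $\L\H$. Applying (F2) to each row and using \eqref{eq:beta} shows that $\D\hat\L-\Z\H$ is negligible too.

Write $\Z^*\H=[\z^*,\Z']$. Since $\H\e_1=\pm\x/\norm{\x}$,
\begin{equation}\label{eq:split}
\s\TR\Z'=\zeros,\qquad \z^*=\pm\sigma\s+O(\eps\sigma).
\end{equation}
Consequently $\Z^*\H=(\I+\E)[\pm\sigma\s,\Z']$ with $\E=(\pm\z^*/\sigma-\s)\s\TR=O(\eps)$. The nonzero singular values of $[\pm\sigma\s,\Z']$ are $\sigma$ and those of $\Z'$. The second singular value of $\Z^*$ is at most $\norm{\tl(\Z^*)}$. Hence $\min(\sigma,\norm{\Z'})\le(1+\eps)\nu$. As also $\norm{\Z'}\le(1+\eps)\sigma$,
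\begin{equation}\label{eq:Zprime}
\norm{\Z'}\le(1+\eps)\nu.
\end{equation}

\textbf{b)} \textit{The deflation (lines~\ref{ln:expand}--\ref{ln:select}).}
From here on, $\U,\U_\perp,\V,\D,\G$ have their values at line~\ref{ln:score}. If line~\ref{ln:append} was executed, pad $\Z$, $\Z'$, $\z^*$, and $\s$ with a zero row. Line~\ref{ln:expand} makes $\U_\perp\TR\X\w_a=O(\eps)$, and the appended row has error $O(\eps)$. Replacing zeros changes $\h$ and $\D\h$ by $O(\eps\sigma)$, where $\sigma\le4$. Together with \textbf{a)}, this gives
\begin{gather}
\X_a=\U[\h,\L']\V\TR+\U_\perp\U_\perp\TR\X\V^+(\V^+)\TR+O(\eps),\label{eq:Xmid}\\
\D[\h,\L'],\quad \Z\H,\quad\text{and}\quad[\z^*,\Z']\quad\text{differ by negligible matrices.}\label{eq:three}
\end{gather}

By (F1), the vector computed in line~\ref{ln:loading} is exactly $(\L^*)\TR\g$ for some $\L^*$ with $|\L^*-\L'|\le\eps|\L'|$. So the columns $\el_k$ of $\L^*\H'-\theta\g\e_1\TR$ are exactly orthogonal to $\g$. By \eqref{eq:three}, $\D\L^*=\Z'+O(\eps\nu)$. Hence $\norm{\D\el_k}\le2\tau_k$, and clearly $\norm{\el_k}\le3$. Row $i$ of the computed $\bar\L$ differs from row $i$ of $[\el_1,\el_2,\dots]$ by at most $\eps$ times the norm of row $i$ of $\L'$, plus $\eps|\theta g_i|$ in its first entry. Thus
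\[
\bar\L\e_k=\el_k+O(\eps),\qquad \D\bar\L\e_k=\D\el_k+O(\eps\tau_k).
\]
I claim that every entry computed in line~\ref{ln:select} satisfies both
\begin{equation}\label{eq:both}
L^+_{jk}=\om_j\TR\el_k+O(\eps)\qquad\text{and}\qquad d_j^+L^+_{jk}=\ph_j\TR\D\el_k+O(\eps\tau_k).
\end{equation}
By \eqref{eq:graded}, $|d_j^+\om_j\TR\el_k-\ph_j\TR\D\el_k|\le\eps(d_j^+ +\tau_k)$. If the first formula is used, the first estimate holds directly, and the second follows because $d_j^+\le2\tau_k$. If the second formula is used, the second estimate holds directly, and the first follows because $\tau_k\le2d_j^+$. This proves \eqref{eq:both}.

By Lemma~\ref{lem:downdate}, $\Om\Om\TR\el_k=\el_k+O(\eps)$ and $\Ph\Ph\TR\D\el_k=\D\el_k+O(\eps\tau_k)$. Therefore \eqref{eq:both} implies
\begin{align}
\Om\L^+&=\L'\H'-\theta\g\e_1\TR+O(\eps),\label{eq:Lnew}\\
\Ph\D^+\L^+\e_k&=(\Z'\H'-\theta\D\g\e_1\TR)\e_k+O(\eps\tau_k)\qquad\text{for all }k.\label{eq:Znew}
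\end{align}

\textbf{c)} \textit{Conditions (R1) and (R2).}
Define the vectors of the run by
\[
\w_a=\V\e_1,\qquad \f_a=(\theta/\rho)\V^+\e_1,\qquad \vt_a=\rho\,\U\tilde\g,\qquad \z_a=\G\D\h.
\]
We have $\norm{\vt_a}=\rho$, $\norm{\vp_a}^2=1+\theta^2/\rho^2$, and $\sigma_a=\norm{\D\h}=\sigma(1+O(\eps))$. So the outputs of lines~\ref{ln:weight} and~\ref{ln:output} are within relative distance $\eps$ of the vectors of the run. The iteration removes exactly the direction $\w_a$ from the range of $\V$, and exactly the direction $\vt_a$ from the range of $[\U,\U_\perp]$. This gives (R1). Since $\rho,|\theta|\le3$ and $\tilde\g=\g+O(\eps)$, substituting \eqref{eq:Lnew} in \eqref{eq:Xmid} gives $\X_a=\vt_a\vp_a\TR+\X_{a+1}+O(\eps)$. Since $\vt_a\q_a\TR=\U\tilde\g\g\TR\D\G\TR$, \eqref{eq:Dsplit} gives $\Y_a=\vt_a\q_a\TR+\Y_{a+1}+O(\eps)$. This is (R2).

\textbf{d)} \textit{The covariance matrices.}
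Let $\PI=\I-\z_a\z_a\TR/\sigma_a^2$ and $\C_a'=\tl(\V)(\PI\G\Z')\TR$. Then $\w_a\TR\C_a'=\zeros$, $\C_a'\z_a=\zeros$, and $\norm{\C_a'}\le(1+\eps)\nu$. By \eqref{eq:split} and \eqref{eq:three}, $\z_a/\sigma_a=\pm\G\s+O(\eps)$, and so $\PI\G\Z'=\G\Z'+O(\eps\nu)$.

Apply Lemma~\ref{lem:align} first to
\[
\S=(\w_a\z_a\TR+\C_a')\TR\V=[\z_a,\PI\G\Z'],\qquad \S'=\C_a\TR\V=\G\Z\H.
\]
Its hypotheses hold by \eqref{eq:Zprime} and \eqref{eq:three}. Apply it next to
\[
\S=(\C_a'-\f_a\z_a\TR)\TR\V^+=\PI\G\Z'\H'-\theta\G\D\g\e_1\TR,\qquad
\S'=\C_{a+1}\TR\V^+=\G\Ph\D^+\L^+.
\]
Here the hypotheses hold by \eqref{eq:Zprime} and \eqref{eq:Znew}, because $\tau_1\le3\nu+\norm{\S\e_1}$. The matrices being compared have their columns in the ranges of $\V$ and $\V^+$, respectively. Transposing back therefore gives both inequalities in \eqref{eq:R3}, with right-hand sides $\eps\nu$.

\textbf{e)} \textit{All iterations together.}
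The matrix $\X_{a+1}$ is an orthogonal projection of $\vt_a\vp_a\TR+\X_{a+1}$. By \textbf{c)}, $\norm{\X_{a+1}}\le\norm{\X_a}+\eps$, and likewise for $\Y$. The polynomials in \textbf{a)}--\textbf{d)} do not depend on $a$, so the assumption $\norm{\X_a},\norm{\Y_a}\le2$ holds throughout by induction.

Let $\nu_a$ be the value of $\nu$ in iteration $a$. By \eqref{eq:Zprime} and the cases $k\ge2$ of \eqref{eq:Znew}, $\nu_{a+1}\le(1+\eps)\nu_a$. Also $\nu_a\le(1+\eps)\sigma_a$. Hence $\nu_a\le(1+\eps)^A\mu_a\le(1+2A\eps)\mu_a$. The bounds in \textbf{d)} thus hold with $\mu_a$ in place of $\nu$. Multiplying $\C_a'$ by a factor $1-\eps$ achieves $\norm{\C_a'}\le\mu_a$ and changes it by $O(\eps\mu_a)$. This is (R3), and the $\eps$-run is complete.
\end{proof}
\end{theorem}

\subsection{Runtime}

I count arithmetic operations. As is customary, the number of iterations spent on one singular value or root is treated as a constant. The bisection in Algorithm~\ref{alg:downdate} takes at most one step per bit of a floating-point word.

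For comparison, IKPLS algorithm~1 forms $\X\TR\Y$ and then multiplies by $\X$ and $\X\TR$ once per component. That is $M+2A$ matrix-vector products. It also forms a Gram matrix of $\C_a$ for each component, so its operation count has order
\begin{equation}\label{eq:ikplscost}
NK(M+A)+AKM\min(K,M).
\end{equation}

\begin{proposition}\label{prop:runtime}
Let $m=\min(N,M)$. Apart from the initial scaling, Algorithm~\ref{alg:stable} accesses $\X$ only through at most $m+2A$ matrix-vector products. If $m\le K$, the remaining work is
\[
O\bigl(NMm+(N+K)A(m+A)+A(K+M)m^2\bigr),
\]
and the total is at most of order \eqref{eq:ikplscost}.

\begin{proof}
The products occur in lines~\ref{ln:initL}, \ref{ln:expand}, and~\ref{ln:append}. Line~\ref{ln:init}, including forming $\U$, costs $O(NMm)$. Keep the large orthogonal matrices as products of reflectors, as \citet{walker1988} does for GMRES. Then $\V$ is applied to a vector in $O(KA)$ operations. The matrix $\U_\perp$ consists of the trailing columns of a product of at most $m+A$ reflectors. The matrix $\U$ consists of the leading columns of that product times a stored matrix of size at most $(m+A)\times(m+1)$. Either is applied to a vector in $O(N(m+A))$ operations.

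The matrix $\L$ has at most $m+1$ rows and $K$ columns, so the work on it, including line~\ref{ln:svd}, is $O(Km^2)$ per iteration. Algorithm~\ref{alg:downdate} costs $O(m^2)$, and line~\ref{ln:update} costs $O((A+M)m^2)$. Summing gives the displayed bound. The last claim follows from $A\le\min(N,K)$ and $m\le\min(K,M)$.
\end{proof}
\end{proposition}

IKPLS algorithm~2 makes the cost per component independent of $N$ by forming $\X\TR\X$. A QR factorization does the same stably.

\begin{corollary}\label{cor:tall}
Let $N>K$. Triangularize $\X$ by Householder QR, apply the same reflectors to $\Y$, and run Algorithm~\ref{alg:stable} on the first $K$ rows of the results. Theorem~\ref{thm:main} remains valid. The cost is $O(NK(K+M)+AK^2+AKM\min(K,M))$, plus $O(NKA)$ if $\T$ is transformed back. In particular, order \eqref{eq:ikplscost} is also attained when $m>K$.

\begin{proof}
By (F3), an exactly orthogonal matrix maps a dataset within relative distance $\eps$ of $(\X,\Y)$ to the computed pair, whose predictor part vanishes below row $K$. An orthogonal change of sample coordinates affects only $\T$, and it does so isometrically. Samples with zero predictors have zero scores and do not affect the model. So the perturbation of the first $K$ rows given by Theorem~\ref{thm:main} transforms back to one of $(\X,\Y)$. The cost follows from Proposition~\ref{prop:runtime} with $N=K$. If $m>K$, then $NK^2\le NKM$.
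\end{proof}
\end{corollary}

\section{Stable computation of $\R$ and $\B$}\label{sec:rb}

Theorem~\ref{thm:main} does not yet cover the regression coefficients, since $\P\TR\W$ may be ill conditioned. I therefore avoid its inverse and compute
\begin{equation}\label{eq:rb}
\vr_a=\sum_{i=1}^a\frac{\z_i\TR\z_a}{\z_i\TR\z_i}\,\w_i,\qquad \B_a=\B_{a-1}+\vr_a\q_a\TR,\qquad \B_0=\zeros.
\end{equation}
For $M=1$, the first formula is the classical expansion of a conjugate gradient direction in the residuals \citep{hestenes1952}. For $M\ge2$, the terms that make up $\B_a$ can cancel. The point of this section is that they cannot cancel by more than a polynomial factor.

\subsection{Correctness}

The two lemmas below concern an exact PLS model.

\begin{lemma}\label{lem:formula}
Equation~\eqref{eq:rb} yields $\R=\W(\P\TR\W)^{-1}$.

\begin{proof}
By \eqref{eq:identities}, $\C_i=\sum_{j=i}^A\vp_j\z_j\TR+\C_{A+1}$. Multiply by $\w_k\TR$ on the left and by $\z_i/\sigma_i^2$ on the right. Since $\C_i\z_i=\sigma_i^2\w_i$ and $\w_k\TR\C_{A+1}=\zeros$,
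\[
\w_k\TR\w_i=\sum_{j=i}^A\frac{\z_i\TR\z_j}{\sigma_i^2}\,\vp_j\TR\w_k.
\]
Thus the upper triangular matrix with entries $\z_i\TR\z_j/\sigma_i^2$, $i\le j$, is the inverse of $\P\TR\W$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:nocancel}
For $j\le a\le A$,
\[
\norm{\vr_j}\ge\frac{\sigma_j}{4A\mu_j}\qquad\text{and}\qquad \norm{\B_a}\ge\frac{\sigma_j\norm{\q_j}}{4A\mu_j}.
\]

\begin{proof}
By \eqref{eq:identities}, $\C_{k+1}$ differs from $\C_k'$ by a matrix of rank at most one, so $\norm{\C_{k+1}'}\le\norm{\C_k'}$. Choose $i\le j$ with $\sigma_i=\mu_j$. Then $\norm{\C_k'}\le\mu_j$ for all $k\ge i$. Let $l$ be the largest index in $\{i,\dots,j\}$ with $\sigma_l\le2A\mu_j$. For $l\le k<j$, \eqref{eq:identities} gives
\[
\norm{(\I-\vv_k\vv_k\TR)\vv_{k+1}}=\frac{\norm{(\C_k')\TR\w_{k+1}}}{\sigma_{k+1}}\le\frac1{2A}.
\]
The left-hand side is the sine of the angle between $\vv_k$ and $\vv_{k+1}$. This sine equals $\norm{\vv_k\vv_k\TR-\vv_{k+1}\vv_{k+1}\TR}$ and so obeys the triangle inequality. Hence $(\vv_l\TR\vv_j)^2\ge3/4$. By Lemma~\ref{lem:formula},
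\[
\norm{\vr_j}\ge|\w_l\TR\vr_j|=\frac{\sigma_j}{\sigma_l}|\vv_l\TR\vv_j|\ge\frac{\sigma_j}{4A\mu_j}.
\]
Moreover, $\q_k=\norm{\q_k}\vv_k$ by \eqref{eq:identities}, so
\[
\norm{\B_a}\ge\w_l\TR\B_a\vv_l=\sum_{k=l}^a\frac{\sigma_k\norm{\q_k}}{\sigma_l}(\vv_l\TR\vv_k)^2.
\]
All terms are nonnegative, and the term $k=j$ gives the second bound.
\end{proof}
\end{lemma}

\begin{theorem}[Stability of the full model]\label{thm:rb}
Evaluate \eqref{eq:rb} in floating-point arithmetic on the output of Algorithm~\ref{alg:stable}. For the same dataset $(\tilde\X,\tilde\Y)$ as in Theorem~\ref{thm:main}, after enlarging the polynomial $c$,
\[
\norm{\hat\vr_a-\tilde\vr_a}\le cu\norm{\tilde\vr_a}\qquad\text{and}\qquad
\norm{\hat\B_a-\tilde\B_a}\le cu\norm{\tilde\B_a}
\]
for every computed component $a$. In particular, the algorithm is stable in the sense of Definition~\ref{def:stable}.

\begin{proof}
Let $\sigma_j$ and $\mu_j$ refer to the exact model of $(\tilde\X,\tilde\Y)$. By Theorem~\ref{thm:main}, the vectors $\w_i$, $\z_i$, and $\q_i$ entering \eqref{eq:rb} have relative errors $\eps$. Each term of $\tilde\vr_j$ has norm at most $\sigma_j/\mu_j$ and is computed with error at most $\eps\sigma_j/\mu_j$. Therefore
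\[
\norm{\hat\vr_j-\tilde\vr_j}\le\eps\frac{\sigma_j}{\mu_j},\qquad
\norm{\hat\B_a-\tilde\B_a}\le\eps\sum_{j\le a}\frac{\sigma_j\norm{\tilde\q_j}}{\mu_j}.
\]
By Lemma~\ref{lem:nocancel}, these are at most $4A\eps\norm{\tilde\vr_j}$ and $4A^2\eps\norm{\tilde\B_a}$.
\end{proof}
\end{theorem}

\subsection{Runtime}

\begin{proposition}\label{prop:runtime_rb}
Equation~\eqref{eq:rb} yields $\R$ and all $\B_a$ in $O(A^2(K+M)+AKM)$ operations. The full stable model is thus computed within order \eqref{eq:ikplscost} for all $N$, $K$, $M$, and $A$.

\begin{proof}
Each $\vr_a$ costs $O(a(K+M))$, and each update of $\B_a$ costs $O(KM)$. Since $A\le\min(N,K)$, we have $A^2(K+M)\le ANK+AKM$. Add Proposition~\ref{prop:runtime} if $m\le K$, and Corollary~\ref{cor:tall} otherwise.
\end{proof}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Neither NIPALS nor IKPLS is mixed forward-backward stable (Theorem~\ref{thm:nipals} and Proposition~\ref{prop:ikpls}). The counterexamples have condition numbers of order $u^{-1/2}$. They do not contradict the good accuracy reported on typical data, but they show that agreement with NIPALS does not certify a PLS implementation.

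Algorithm~\ref{alg:stable}, completed by \eqref{eq:rb}, is stable for both PLS1 and PLS2 on every input. One perturbation of the data, at the level of rounding errors, accounts for all computed weights, loadings, rotations, scores, and regression coefficients (Theorems~\ref{thm:main} and~\ref{thm:rb}). Any larger error in the model is thus due to the sensitivity of PLS to its data. The guarantee costs no additional matrix-vector products with $\X$ and no increase in the asymptotic operation count over IKPLS (Propositions~\ref{prop:runtime} and~\ref{prop:runtime_rb}).

The runtime statements are operation counts. I have not benchmarked an implementation, and the small-matrix work per component has a larger constant than in IKPLS. I have also not optimized the polynomial $c$.

\end{document}
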